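# The Linear Minimax Rate of Compositional Regression: Exact Sub-Optimality of Kernels and Gaussian Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Compositions of low-dimensional Hölder functions are the standard model in which deep networks escape the curse of dimensionality, but the best rate a kernel method can reach in this model has not been known. We determine it for every computation graph and every assignment of smoothness to its gates. Each gate $v$, of smoothness $\beta_v$, has a *spectral dimension* $D_v$, which counts the input coordinates that reach it, weighted by the roughness met along the way. With $p=\max_v D_v/\beta_v$, the minimax risk of linear estimators lies between $n^{-2/(2+p)}$ and $n^{-2/(2+p)}(\log n)^{m-1}$, up to constants, where the integer $m$ is read off the graph. The upper bound is sharp whenever $m=1$ or the maximizing gates have non-integer smoothness. The same rate governs Gaussian process posteriors. For Lipschitz generalized additive models, no Gaussian prior contracts faster than $n^{-1/(2+d)}$, which improves the earlier bound $n^{-(2+d)/(4+4d)}$ and is optimal. With a smooth enough link, a fixed Gaussian prior loses only logarithms.

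## 1 Introduction

The leading statistical explanation of deep learning is *compositional structure*. Suppose a regression function of many variables is computed by a graph whose gates are Hölder functions of a few arguments each. Deep networks then learn it at a rate set by the individual gates, whatever the input dimension (Bauer and Kohler 2019; Schmidt-Hieber 2020; Kohler and Langer 2021).

This explains an advantage of networks only to the extent that classical methods fail on the same class. Kernel ridge regression, kernel gradient descent, series estimators and Gaussian process (GP) posterior means are all *linear* in the responses. Their kernel may be designed with full knowledge of the graph. The question is therefore: *what is the best rate of any linear estimator on a compositional class, and which feature of the graph determines it?*

Previous answers are lower bounds for special models. Schmidt-Hieber (2020) showed that wavelet series estimators suffer the curse of dimensionality on functions $h(x_1+\dots+x_d)$. Giordano, Ray and Schmidt-Hieber (2022) considered $h(g_1(x_1)+\dots+g_d(x_d))$ with Lipschitz components. They proved that no mean-zero GP posterior contracts faster than $n^{-(2+d)/(4+4d)}$. That exponent stays above $1/4$, so it leaves open whether a well-chosen kernel avoids the curse. For general graphs, to our knowledge, no matching bounds were available.

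**Two dimensions of a gate.** A network pays for a gate's *in-degree*, because it can learn the gate's arguments. A linear method must reserve in advance every frequency the gate could produce, over all choices of those arguments. The number of such frequencies is governed by the gate's *spectral dimension*. When the upstream gates are Lipschitz, this is the number of input coordinates the gate depends on. Rough upstream gates increase it.

**Contributions.**

1. **The linear minimax rate** on every directed acyclic graph (Theorem 5). The exponent is exact in all cases. The power of the logarithm is exact apart from some cases with integer smoothness.
2. **Optimal rates for Gaussian priors and fixed feature maps** (Corollaries 7 and 8), including a single stationary prior that attains the upper bound at every sample size.
3. **Criteria for when kernels suffice** in layered models, trees and generalized additive models (Corollaries 9–11).

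**What is new.** It is classical that many orthogonal sinusoids obstruct linear approximation (Barron 1993), and plane waves alone account for the Lipschitz additive example. General graphs need two further ingredients. The first is a *mixed* smoothness estimate for compositions, which can be far stronger than their ordinary Hölder regularity. The second is a random composition that reaches this estimate at all the relevant scales simultaneously.

**Roadmap.** Section 2 reviews earlier work and Section 3 introduces the class and the witness. Section 4 states the rate, Section 5 derives its consequences, and Section 6 discusses its limits. The main theorem is outlined in the text and proved in full in the supplementary material.

## 2 Related Work

**Compositional rates.** Horowitz and Mammen (2007) obtained one-dimensional rates for additive models with an unknown link. The network results cited above extend this to deep compositions, and Finocchio and Schmidt-Hieber (2023) do so for deep GP priors. These nonlinear procedures are our benchmark.

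**Linear estimators.** The linear minimax risk depends only on the second moments of priors on the class. This is the quadratic-hull principle of Donoho, Liu and MacGibbon (1990), which we use in Proposition 3. Hull arguments separate linear from nonlinear methods on spatially inhomogeneous classes (Donoho and Johnstone 1998; Hayakawa and Suzuki 2020) and on compositions with an affine map (Suzuki and Nitanda 2021). Candès (2003) compares linear and nonlinear estimation for ridge functions. The closest work is Giordano, Ray and Schmidt-Hieber (2022), who obtain the bound $n^{-1/(2+d)}$ for Gaussian wavelet series priors. We take from them the reduction of posterior contraction to the risk of the posterior mean.

**Spectra of compositions.** Composition creates high frequencies cheaply (Telgarsky 2016). For sinusoidal networks, Yüce et al. (2022) track these frequencies with Bessel expansions, a device we apply to random series. Passing from mixed differences to Fourier blocks is standard in hyperbolic cross approximation (Dũng, Temlyakov and Ullrich 2018).

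## 3 Setup

We write $\|\cdot\|$ for the norm of $L^2([0,1]^d)$. For vectors, $|a|$ and $\operatorname{dist}$ refer to the $\ell_1$ norm. If $\beta=k+\alpha$ with $k\in\mathbb N_0$ and $\alpha\in(0,1]$, the $C^\beta$ norm is the largest of the sup norms of the derivatives of order at most $k$ and the $\alpha$-Hölder constants of those of order $k$. Constants in $\lesssim$ and $\asymp$ may depend on the graph, the smoothness indices, the radius and the noise level.

**The compositional class.** Let $G$ be a finite directed acyclic graph. Its sources are the inputs $1,\dots,d$, its other nodes are *gates*, and its only sink is a gate $o$. Gate $v$ has $t_v$ parents and smoothness $\beta_v>0$. Put
$$f_j(x)=x_j,\qquad f_v=h_v\big((f_u)_{u\in\mathrm{pa}(v)}\big),\qquad \|h_v\|_{C^{\beta_v}(\mathbb R^{t_v})}\le K .$$
The class $\mathcal F$ consists of all resulting functions $f_o$ on $[0,1]^d$.

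The radius $K$ only affects constants. If $f$ has a representation with gate norms at most $K'$, replace $h_v(z)$ by $c_vh_v((z_u/c_u)_u)$, with $c_j=1$ for inputs. Choosing the $c_v$ small enough in topological order gives $c_of\in\mathcal F$.

**Definition 1 (Spectral dimension).** The *gain* of a gate is $\gamma_v=\max(1,1/\beta_v)$. The *weight* of a directed path is the product of the gains of its interior nodes. Let $I_v$ be the set of inputs with a path to $v$. Let $w_{v,j}$ be the largest weight of a path from $j$ to $v$, and $0$ if there is none. Set
$$w_v=(w_{v,j})_{j\le d},\qquad D_v=|w_v|,\qquad p=\max_v D_v/\beta_v .$$
A gate is *critical* if it attains this maximum.

A critical gate $u$ is *nested* in a critical gate $v$ if $u$ is an ancestor of $v$, $\beta_u\le1<\beta_v$, and $w_{v,j}=w_{u,j}/\beta_u$ for all $j\in I_u$. A family $\mathcal U$ of critical gates is *compatible* if any two members either have disjoint input sets or are nested one in the other. Put
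$$m=\max_{\mathcal U\text{ compatible}}\dim\operatorname{span}\{w_v:v\in\mathcal U\},\qquad \rho_n=n^{-2/(2+p)}(\log n)^{m-1}.$$

Thus $1\le m\le d$, and $m=1$ when the critical gate is unique. If all $\beta_v>1$, then $D_v=|I_v|$, and $m$ is the largest number of critical gates with pairwise disjoint input sets.

**A witness: a random composition.** Give each gate a set of scales $\mathcal B_v$. It is all of $\mathbb N_0$ if $\beta_v\notin\mathbb Z$, and has at most one element otherwise. Define
$$h_v(z)=\mathbf 1\{\beta_v\ge1\}\,\omega_v\cdot z+\sum_{\ell\in\mathcal B_v}2^{-\beta_v\ell}\sin(2^\ell\omega_{v,\ell}\cdot z+\phi_{v,\ell}),\qquad F=\cos(f_o+\phi).$$
The entries of the vectors $\omega$ are uniform on $[-1,1]$, the phases are uniform on $[0,2\pi]$, and all are independent.

The series has bounded $C^{\beta_v}$ norm. This is clear for a single term. For $\beta_v=k+\alpha$ with $\alpha<1$, it follows from $\sum_\ell2^{-\alpha\ell}\min(1,2^\ell t)\lesssim t^\alpha$. All $f_v$ are bounded on the cube, so the linear terms can be cut off smoothly without changing $F$ there. The cosine can be absorbed into $h_o$. Hence $cF\in\mathcal F$ for a constant $c>0$.

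The spectrum of $F$ is generated by a backward pass through the graph. Start with $\lambda_o=1$ and visit the nodes in reverse topological order. Once $\lambda_v$ is known, draw independent integers $N_{v,\ell}$, $\ell\in\mathcal B_v$, with
$$\Pr(N_{v,\ell}=k)=J_k(2^{-\beta_v\ell}\lambda_v)^2,$$
where $J_k$ is the Bessel function. For a node $u\ne o$, set
$$\lambda_u=\sum_{v:\,u\in\mathrm{pa}(v)}\Big(\mathbf 1\{\beta_v\ge1\}\lambda_v\,\omega_v(u)+\sum_{\ell\in\mathcal B_v}2^\ell N_{v,\ell}\,\omega_{v,\ell}(u)\Big).\tag{1}$$
We use the standard facts
$$\sum_kJ_k(\zeta)^2=1,\qquad \sum_kk^2J_k(\zeta)^2=\zeta^2/2,\qquad |J_1(\zeta)|\ge|\zeta|/3\ \text{ for }|\zeta|\le1.\tag{2}$$
By the second, almost surely only finitely many $N_{v,\ell}$ are nonzero.

**Lemma 2 (Spectrum of the witness).** Let $\nu$ be the law of $\xi=(\lambda_1,\dots,\lambda_d)$. Then $\mathbb EF=0$ and
$$\mathbb E\,F(x)F(x')=\tfrac12\int\cos(\xi\cdot(x-x'))\,d\nu(\xi).$$

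*Proof.* Averaging over $\phi$ gives mean zero and covariance $\frac12\operatorname{Re}\mathbb Ee^{i(f_o(x)-f_o(x'))}$. The Jacobi–Anger expansion $e^{i\zeta\sin t}=\sum_kJ_k(\zeta)e^{ikt}$ gives, for a uniform phase $\phi'$,
$$\mathbb E\,e^{i\zeta(\sin(t+\phi')-\sin(t'+\phi'))}=\sum_kJ_k(\zeta)^2e^{ik(t-t')}.$$

Condition on all $\omega$ and remove the gates in reverse order. At each stage the expectation has the form $\mathbb E\exp(i\sum_u\lambda'_u(f_u(x)-f_u(x')))$. The sum is over the remaining nodes, and its coefficients are independent of their phases. The phases of the last remaining gate $v$ occur only in $f_v$. Integrating them out by the displayed identity removes $v$ and adds its summand in (1) to each parent's coefficient. Dominated convergence justifies this for infinitely many scales. When only inputs remain, the expectation is $\mathbb Ee^{i\xi\cdot(x-x')}$. ∎

**Estimators and risk.** All risk bounds hold in both of the following models, with $\sigma>0$.

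- In *regression*, $y_i=f(x_i)+\sigma\varepsilon_i$ for $i\le n$, with independent uniform $x_i\in[0,1]^d$ and standard normal $\varepsilon_i$. A linear estimator is $\varphi_0+\sum_iy_i\varphi_i$, where the functions $\varphi_i$ may depend arbitrarily on the design.
- In *white noise*, $dY=f\,dx+\sigma n^{-1/2}dW$. A linear estimator is $\varphi_0+AY$, with $A$ Hilbert–Schmidt.

Let $\mathcal R_n^{\rm lin}$ be the infimum over linear estimators $\tilde f$ of $\sup_{f\in\mathcal F}\mathbb E\|\tilde f-f\|^2$.

**Two classical tools.** We need the following forms of standard arguments.

**Proposition 3.**

(a) For every $N$-dimensional subspace $V$,
$$\mathcal R_n^{\rm lin}\le\sup_{f\in\mathcal F}\inf_{g\in V}\|f-g\|^2+(K^2+\sigma^2)N/n.$$

(b) If a measure $\mu\le\nu$ has Lebesgue density at most $1/n$, then $\mathcal R_n^{\rm lin}\gtrsim\mu(\mathbb R^d)$.

*Proof.* (a) Take an orthonormal basis $(e_k)$ of $V$. Estimate each coefficient by $n^{-1}\sum_iy_ie_k(x_i)$, or by $\int e_k\,dY$. These estimates are unbiased, with variance at most $(K^2+\sigma^2)/n$.

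(b) In regression, let $A$ have kernel $\sum_{i\ge1}\mathbb E[\varphi_i(\cdot)\mid x_i=x]$. Then $Af=\mathbb E\sum_if(x_i)\varphi_i$, and Cauchy–Schwarz gives $\|A\|_{\rm HS}^2\le n\sum_{i\ge1}\mathbb E\|\varphi_i\|^2$. By Jensen's inequality the risk at $f$ is at least
$$\|\mathbb E\varphi_0+Af-f\|^2+\sigma^2\|A\|_{\rm HS}^2/n.$$
In white noise this is an equality.

Average over $f=cF$ and write $e_\xi(x)=e^{i\xi\cdot x}$. By Lemma 2 and Plancherel's theorem, the average is at least
$$\frac{c^2}2\int\|e_\xi-Ae_\xi\|^2d\nu(\xi)+\frac{\sigma^2}{(2\pi)^dn}\int\|Ae_\xi\|^2d\xi .$$
Both $\nu$ and $d\xi/n$ dominate $\mu$. Since $\|e_\xi\|=1$, the two integrands sum to at least $1/2$. ∎

**Overview of the argument.** We split frequency space into dyadic boxes. On each box, a linear method pays either the variance of estimating it or the energy that a target can place there. The upper bound controls this energy for every composition. The lower bound shows that the witness attains it on the boxes that dominate the total.

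## 4 The Linear Minimax Rate

Let $\mathcal C$ be the set of vectors $\sum_{v\in\mathcal U}s_vw_v$ with $\mathcal U$ compatible and $s_v\ge0$. It is a finite union of closed cones of dimension at most $m$. For $a\in\mathbb N_0^d$, define
$$Q_a=\{k\in\mathbb Z^d:\lfloor2^{a_j-1}\rfloor\le|k_j|<2^{a_j}\text{ for all }j\}.$$
These boxes partition $\mathbb Z^d$, and $Q_a$ has $2^{|a|}$ elements.

**Proposition 4 (Fourier envelope).** There is $\theta>0$ such that every $f\in\mathcal F$ has a $2\pi$-periodic extension whose Fourier coefficients satisfy
$$\sum_{k\in Q_a}|\hat f(k)|^2\lesssim\tau_a:=2^{-2|a|/p-2\theta\operatorname{dist}(a,\mathcal C)}\qquad(a\in\mathbb N_0^d).$$

**Theorem 5 (Linear minimax rate).** For every graph, all $\beta_v>0$ and all $n\ge2$,
$$n^{-2/(2+p)}\lesssim\mathcal R_n^{\rm lin}\lesssim n^{-2/(2+p)}(\log n)^{m-1}.$$
Moreover, $\mathcal R_n^{\rm lin}\asymp\rho_n$ under the following condition:

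**(H)** Either $m=1$, or some compatible family attaining $m$ consists of gates with non-integer smoothness.

*Proof outline.* *Upper bound (mixed differences).* Split each gate into finitely many frequency bands and apply a chain rule for mixed differences. A band at frequency $2^b$ has amplitude $2^{-\beta_vb}$. It can generate frequency $2^{bw_{v,j}}$ in coordinate $j$ at no further cost. Higher frequencies must come from the parents, which are controlled by induction. Tracking the cases of near-equality gives Proposition 4. We then estimate the boxes with $2^{|a|}/n\le\tau_a$ and discard the rest.

*Lower bound (backward pass).* With probability of order at least $2^{-2\beta_vb}$, a critical gate $v$ emits a frequency of order $2^b$. Its ancestors spread this over a box of volume about $2^{bD_v}$. Mass and volume balance when $2^{-2\beta_vb}=2^{bD_v}/n$, which gives the exponent. Members of a compatible family can divide the volume among themselves without loss. This produces about $(\log n)^{m-1}$ disjoint boxes, and Proposition 3(b) adds their masses. ∎

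**Remark 6 (Integer smoothness).** Some condition like (H) is necessary. Consider $h(g_1(x_1),g_2(x_2))$ with Lipschitz $g_j$ and $h\in C^3$, for which $p=1$ and $m=2$. The derivatives $\partial_1f$, $\partial_2f$ and $\partial_1\partial_2f$ are bounded, so the boxes with $|a|>M$ carry energy $O(4^{-M})$. The other boxes contain $O(M2^M)$ frequencies. Hence $\mathcal R_n^{\rm lin}\lesssim(\log n/n)^{2/3}=o(\rho_n)$.

## 5 Sub-Optimality of Kernels and Gaussian Processes

The first two consequences are proved in Supplementary Section C.

**Corollary 7 (Gaussian priors).** Work in the white noise model.

(a) Let $\Pi$ be any Gaussian prior on $L^2([0,1]^d)$, possibly depending on $n$. If
$$\sup_{f\in\mathcal F}\mathbb E_f\,\Pi(\|g-f\|>\epsilon\mid Y)\le1/8,$$
then $\epsilon^2\gtrsim\mathcal R_n^{\rm lin}$.

(b) The mean-zero prior with covariance $\sum_a2^{-|a|}\tau_a\sum_{k\in Q_a}\cos(k\cdot(x-x'))$ satisfies, for all $n\ge2$,
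$$\sup_{f\in\mathcal F}\mathbb E_f\int\|g-f\|^2\,d\Pi(g\mid Y)\lesssim\rho_n.$$

**Corollary 8 (Fixed features).** Under (H), for $N\ge2$,
$$\inf_{\dim V\le N}\ \sup_{f\in\mathcal F}\ \inf_{g\in V}\|f-g\|\asymp N^{-1/p}(\log N)^{(m-1)(1/p+1/2)}.$$

**Upstream versus downstream.** Consider a layered graph, in which layer $1$ reads the inputs and layer $i$ reads layer $i-1$. Let layer $i$ have smoothness $\beta_i$ and in-degree at most $t_i$. Schmidt-Hieber (2020) shows that ReLU networks attain, up to logarithms, the regression risk
$$\max_in^{-2\beta_i^*/(2\beta_i^*+t_i)},\qquad\beta_i^*=\beta_i\prod_{l>i}\min(\beta_l,1).$$
The linear rate has the same form with two changes. The in-degree becomes the receptive field, and the product runs over the earlier layers.

**Corollary 9 (Layered models).** Let $d_i$ be the largest $|I_v|$ in layer $i$. Up to a factor $O((\log n)^{d-1})$,
$$\mathcal R_n^{\rm lin}\ \text{ is of order }\ \max_in^{-2\beta_i^\circ/(2\beta_i^\circ+d_i)},\qquad\beta_i^\circ=\beta_i\prod_{l<i}\min(\beta_l,1).$$
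The same holds for a finite union of such classes, with $d_i$ maximized over their graphs.

*Proof.* All paths from an input to layer $i$ have weight $\prod_{l<i}\gamma_l$, so $D_v/\beta_v=|I_v|/\beta_i^\circ$. For a union, apply Proposition 3(a) to the sum of the subspaces used for the individual graphs. ∎

**Corollary 10 (Trees).** Suppose every node other than $o$ has exactly one child, and all $\beta_v\ge1$. In regression, linear estimators attain the unrestricted minimax exponent if and only if some critical gate has $|I_v|=t_v$.

*Proof.* Up to logarithms, the unrestricted rate is $n^{-2/(2+p_0)}$ with $p_0=\max_vt_v/\beta_v$. The upper bound is due to Kohler and Langer (2021). The lower bound follows from Stone (1982), because $\mathcal F$ contains a $C^{\beta_v}$ ball in $t_v$ coordinates. Now compare $p_0$ with $p=\max_v|I_v|/\beta_v$, using $t_v\le|I_v|$. ∎

On a complete binary tree with smoothness $\beta_i\ge1$ in layer $i$, the criterion reads $\beta_i\ge2^{i-1}\beta_1$ for all $i$. Kernels keep up only if smoothness grows exponentially with height.

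**Corollary 11 (Generalized additive models).** Let $d\ge2$. Consider $h(g_1(x_1)+\dots+g_d(x_d))$, with the $g_j$ in a $C^\alpha$ ball and $h$ in a $C^\beta$ ball.

(a) If $\beta<d\max(\alpha,1)$, then $\mathcal R_n^{\rm lin}\asymp n^{-2s/(2s+d)}$ with $s=\beta\min(\alpha,1)$.

(b) Otherwise $\mathcal R_n^{\rm lin}\lesssim n^{-2\alpha/(2\alpha+1)}(\log n)^{d-1}$, and this is sharp for $\alpha\notin\mathbb Z$.

*Proof.* Represent the sum by a gate with a large integer smoothness, so that it is not critical. Then $p=\max\{1/\alpha,\ d/(\beta\min(\alpha,1))\}$. In case (a) only the link is critical, so $m=1$. In case (b) the $g_j$ form a compatible family, so $m=d$.

The upper bounds follow by inclusion. In the witness, the sum gate has an empty set of scales and is therefore a linear form. Its coefficients can be absorbed into the $g_j$, so the lower bounds hold for the additive class itself. ∎

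Taking $\alpha=\beta=1$ and applying the argument of Corollary 7 gives the optimal GP contraction rate $n^{-1/(2+d)}$. Table 1 collects examples.

| Model | Unrestricted risk, up to logarithms | Linear risk, up to constants |
|---|---|---|
| Additive with link, all Lipschitz | $n^{-2/3}$ | $n^{-2/(2+d)}$ |
| Additive with link, case (b), $\alpha\notin\mathbb Z$ | $n^{-2\alpha/(2\alpha+1)}$ | $n^{-2\alpha/(2\alpha+1)}(\log n)^{d-1}$ |
| Binary tree of depth $L$, common smoothness $\beta\ge1$ | $n^{-2\beta/(2\beta+2)}$ | $n^{-2\beta/(2\beta+2^L)}$ |
| $h(g(x_1),x_2)$, $g\in C^{1/2}$, $h\in C^{3/2}$ | $n^{-1/2}$ | $n^{-1/2}\log n$ |

*Table 1: Squared $L^2$ risks. In the last row, the logarithm comes from a nested pair of critical gates.*

## 6 Discussion

Proposition 4 shows that part of a compositional structure is available to a fixed kernel. Very smooth outer gates combine their arguments almost as polynomials do, and the resulting frequencies lie in a thin hyperbolic region. A less smooth outer gate can fill a whole box in its receptive field. A linear method must cover that box, although a given target may use little of it.

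**Practical relevance.** The vectors $w_v$, and hence $p$, are computed in one forward pass through the graph. Comparing $p$ with the network exponent shows whether kernel design can close the gap. When it can, Corollary 7(b) supplies a suitable kernel.

**Limitations and future work.** (i) When (H) fails, the exponent is exact but the power of the logarithm is only bracketed. (ii) The graph is fixed, and we do not track how the constants grow with its size. (iii) Procedures that select their kernel using the responses are nonlinear and are not covered.

## 7 Conclusion

The best linear estimator on a compositional Hölder class has risk $n^{-2/(2+p)}$ up to logarithms, where $p$ is the largest ratio of spectral dimension to smoothness among the gates. Under (H), the logarithmic factor is exactly $(\log n)^{m-1}$. These two numbers also determine the best contraction rate of a Gaussian prior and the best approximation by fixed features.

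# Supplementary Material

Section A proves Proposition 4 and the upper bound of Theorem 5. Section B proves the lower bounds. Section C proves Corollaries 7 and 8.

## A The Upper Bound

Replace each input $x_j$ by $\psi(x_j)$, where $\psi$ is smooth, $2\pi$-periodic and equal to the identity on $[0,1]$. This makes every $f_v$ periodic without changing it on the cube.

For $a\in\mathbb R_+^d$, let $a_S$ be $a$ with the coordinates outside $S$ set to zero. Let $\Delta_{j,t}$ be the forward difference with step $t$ in coordinate $j$, and put
$$\Delta_a^r=\prod_{j:\,a_j>0}(\Delta_{j,2^{-a_j}})^r .$$
Each difference at most doubles the sup norm, so differences can be discarded at a constant cost.

Define $\mathcal C_v$ like $\mathcal C$, using only families drawn from $v$ and its ancestors. The empty family is allowed, and $\mathcal C_j=\{0\}$ for an input $j$.

**Lemma 12 (Mixed smoothness).** For every node $v$ there are $r\in\mathbb N$ and $\theta>0$ such that, uniformly over the choice of gates and over $a\in\mathbb R_+^d$,
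$$\|\Delta_a^rf_v\|_\infty\lesssim2^{-|a|/p-\theta\operatorname{dist}(a,\mathcal C_v)}.$$

*Proof.* We use induction in topological order. For an input, take $r\ge1+1/p$ and $\theta=1$.

Fix a gate $v$. Abbreviate $h_v,\beta_v,w_v,D_v$ to $h,\beta,w,D$, and let $g$ be the vector of parent functions. We may assume that $a\ne0$ and that $a$ is supported in $I_v$, since otherwise the claim is trivial. Let $r',\theta'$ work for all parents, and put $\mathcal C'=\bigcup_{u\in\mathrm{pa}(v)}\mathcal C_u\subseteq\mathcal C_v$.

*Step U1 (first differences).* A gate $u$ is Hölder of order $1/\gamma_u$. Induction along the graph therefore gives
$$\|\Delta_{j,t}\,g\|_\infty\lesssim t^{1/w_j}\qquad(j\in I_v,\ 0<t\le1).\tag{3}$$
Let $\bar b=\max_{j\in I_v}a_j/w_j$. Then
$$\beta\bar b=|a|/p+(\beta-D/p)\bar b+|\bar bw-a|/p\ \ge\ |a|/p+\theta\operatorname{dist}(a,\mathcal C_v)\tag{4}$$
for a small constant $\theta$. Indeed, if $v$ is critical, then $\bar bw\in\mathcal C_v$. If it is not, then $\beta>D/p$ and $\operatorname{dist}(a,\mathcal C_v)\le|a|\le D\bar b$.

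If $\beta\le1$, keep one difference in a coordinate attaining $\bar b$. By (3), $\|\Delta^r_af_v\|_\infty\lesssim2^{-\beta\bar b}$, and (4) finishes this case. From now on $\beta>1$.

*Step U2 (frequency bands).* Let $h^{[b]}$ be the mollification of $h$ at scale $2^{-b}$. We use a smooth compactly supported kernel of integral one whose moments of orders $1,\dots,\lceil\beta\rceil$ vanish. Taylor's theorem gives
$$\|\nabla^k(h-h^{[b]})\|_\infty\lesssim2^{b(k-\beta)}\quad(k<\beta),\qquad\|\nabla^kh^{[b]}\|_\infty\lesssim2^{b(k-\beta)}\quad(k\ge\beta).$$

Let $b_1<\dots<b_L=\bar b$ be the distinct positive values of $a_j/w_j$, and let $b_0=0$. Write
$$h=(h-h^{[\bar b]})+\sum_{l=1}^LH_l,\qquad H_1=h^{[b_1]},\qquad H_l=h^{[b_l]}-h^{[b_{l-1}]}\quad(l\ge2).$$
The first term has sup norm $O(2^{-\beta\bar b})$ and is handled by (4). There are at most $d$ other terms. Fix one, $H=H_l$. For every fixed $k$,
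$$\|\nabla^kH\|_\infty\lesssim\max_{b\in\{b_{l-1},b_l\}}2^{b(k-\beta)}.\tag{5}$$

Keep only the differences in the coordinates $T=\{j\in I_v:a_j/w_j\ge b_l\}$. For either value of $b$ in (5), the vector $y=a-bw$ is nonnegative on $T$ and nonpositive off $T$.

*Step U3 (a chain rule for differences).* Let $\mathcal D$ be the list of remaining differences, with $r$ copies for each $j\in T$. For a sublist $B$, let $\Delta_B$ be the product of its members. We claim that
$$\|\Delta_{\mathcal D}(H\circ g)\|_\infty\lesssim\sum_\pi\|\nabla^{\#\pi}H\|_\infty\prod_{B\in\pi}\|\Delta_Bg\|_\infty,$$
where $\pi$ ranges over the partitions of $\mathcal D$ into blocks.

To see this, fix $x$. Assign to each vertex of $[0,1]^{\mathcal D}$ the value of $g$ at the corresponding translate of $x$, and let $\tilde g$ be the multilinear interpolant. Then $\Delta_{\mathcal D}(H\circ g)(x)=\int\partial_{\mathcal D}(H\circ\tilde g)$. Apply the ordinary chain rule, noting that $\partial_B\tilde g$ is an average of values of $\Delta_Bg$.

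By (5), it remains to bound, for each partition $\pi$ and each $b\in\{b_{l-1},b_l\}$, the quantity
$$2^{-\beta b}\prod_{B\in\pi}\big(2^b\|\Delta_Bg\|_\infty\big).\tag{6}$$
By (3), the factor of a block containing coordinate $j$ is $O(2^{-y_j/w_j})$. In particular, every factor is $O(1)$.

*Step U4 (assigning blocks).* Choose an integer $P\ge2\max_jw_j/p$, and take $r=r'd(P+1)$. Call $j\in T$ *concentrated* if some block contains at least $r'$ copies of it, and assign it to one such block. This groups the concentrated coordinates into disjoint nonempty sets $S_i$, attached to distinct blocks.

Any other $j\in T$ occurs in at least $d(P+1)$ blocks. We can therefore greedily give each such $j$ a further $P$ blocks that contain it and are used for nothing else. These contribute $O(2^{-2y_j/p})$ to (6).

For each $S_i$, put
$$W_i=|w_{S_i}|,\qquad Y_i=|y_{S_i}|,\qquad s_i=\max_{j\in S_i}y_j/w_j.$$
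Its block can be bounded either by (3) or by the induction hypothesis applied to $a_{S_i}$. The better of the two bounds shows that its factor is $O(2^{-Y_i/p-z_i})$, where
$$z_i=\max\Big\{s_i\Big(1-\frac{W_i}p\Big)+\frac{|s_iw_{S_i}-y_{S_i}|}p,\ \ b\Big(\frac{W_i}p-1\Big)+\theta'\operatorname{dist}(a_{S_i},\mathcal C')\Big\}.\tag{7}$$
The first entry is nonnegative when $W_i\le p$, and the second when $W_i\ge p$. Thus $z_i\ge0$.

Since $|a|=bD+\sum_jy_j$, the quantity (6) is $O(2^{-|a|/p-Z})$, with
$$Z=\Big(\beta-\frac Dp\Big)b+\frac1p\sum_{j\notin\bigcup_iS_i}|y_j|+\sum_iz_i .$$
Every term here is nonnegative. It suffices to show that $\operatorname{dist}(a,\mathcal C_v)\lesssim Z$.

*Step U5 (near-equality).* There are two cases.

*Case 1: $v$ is not critical, or some $W_i>p$.* Then $b\lesssim Z$. Consequently $a_j\lesssim Z$ outside $\bigcup_iS_i$, and (7) gives $\operatorname{dist}(a_{S_i},\mathcal C')\lesssim Z$ for every $i$.

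Write a point of $\mathcal C'$ nearest to $a_{S_i}$ as a nonnegative combination over a compatible family. A member $u$ with $I_u\not\subseteq S_i$ has coefficient $O(Z)$, because the nonzero entries of $w_u$ are at least $1$. Delete these members. The remaining families have their inputs in the disjoint sets $S_i$, so their union is compatible. This gives a point of $\mathcal C_v$ within $O(Z)$ of $a$.

*Case 2: $v$ is critical and all $W_i\le p$.* The first entry of (7) gives
$$a=bw+\sum_is_iw_{S_i}+O(Z).\tag{8}$$
If $W_i<p$, it also gives $s_i\lesssim Z$. If $W_i=p$, the two entries together give
$$(b+s_i)\operatorname{dist}(w_{S_i},\mathcal C')\lesssim Z.$$
Since $\mathcal C'$ is closed and there are finitely many possible sets $S_i$, we again have $s_i\lesssim Z$ unless $w_{S_i}\in\mathcal C'$.

So only the indices with $W_i=p$ and $w_{S_i}\in\mathcal C'$ need be kept in (8). For such an index, take a critical gate $u$ with positive coefficient in a representation of $w_{S_i}$. Then $I_u\subseteq S_i$, and $u$ is a proper ancestor of $v$, so $w_j\ge\gamma_uw_{u,j}$. Therefore
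$$p=W_i\ge\sum_{j\in I_u}w_j\ge\gamma_uD_u\ge D_u/\beta_u=p.$$
Equality throughout forces $S_i=I_u$, $\beta_u\le1$ and $w_{S_i}=w_u/\beta_u$. Thus $u$ is nested in $v$. These gates have disjoint input sets, so together with $v$ they form a compatible family. By (8), $\operatorname{dist}(a,\mathcal C_v)\lesssim Z$. ∎

*Step U6 (Fourier coefficients).* For $k\in Q_a$ and $a_j>0$, we have $2^{-a_j}|k_j|\in[1/2,1)$. The Fourier multiplier of $\Delta_a^r$ therefore has modulus bounded below on $Q_a$. Parseval's identity and Lemma 12 with $v=o$ prove Proposition 4.

*Step U7 (summation).* Let $V$ consist of the restrictions to the cube of the real trigonometric polynomials supported on the boxes with $2^{|a|}/n\le\tau_a$. Propositions 3(a) and 4 give
$$\mathcal R_n^{\rm lin}\lesssim\sum_a\min(2^{|a|}/n,\ \tau_a).$$
Define $M$ by $2^{M(1+2/p)}=n$, and put $x=|a|-M$ and $\delta=\operatorname{dist}(a,\mathcal C)$. The summand is
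$$n^{-2/(2+p)}\min(2^x,\ 2^{-2x/p-2\theta\delta})\le n^{-2/(2+p)}\,2^{-c(|x|+\delta)}$$
for a constant $c>0$.

If $|x|+\delta\le k$, then $a$ lies within $2k$ of the slice $\mathcal C\cap\{|\cdot|=M\}$. This slice is a finite union of polytopes of dimension at most $m-1$ and diameter $O(M)$. There are thus $O(M^{m-1}(k+1)^d)$ such lattice points. Summing over $k$ yields
$$\sum_a\min(2^{|a|}/n,\ \tau_a)\lesssim\rho_n.\tag{9}$$
This proves the upper bound of Theorem 5. ∎

## B The Lower Bound

A *plan* assigns a number $s_v\ge0$ to each gate. It determines incoming scales $q$ and outgoing scales $b$ by the backward recursion
$$q_o=0,\qquad b_v=\gamma_vq_v+s_v,\qquad q_u=\max_{v:\,u\in\mathrm{pa}(v)}b_v .$$
Its *location* and *cost* are
$$a(s)=(q_1,\dots,q_d),\qquad\kappa(s)=\sum_{v:\,s_v>0}(\beta_vb_v-q_v).$$
For a gate of integer smoothness, take $\mathcal B_v=\emptyset$ if $s_v=0$. If $s_v>0$, take $\mathcal B_v=\{\ell_v\}$, with $\ell_v$ chosen in the next proof. Set $N_{v,\ell}=0$ for $\ell\notin\mathcal B_v$.

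**Lemma 13 (Realizing a plan).** There is a probability measure $\mu_s$ with density $O(2^{-|a(s)|})$, supported where $|\xi_j|\asymp2^{a_j(s)}$ for all $j$, such that $\nu\ge c\,2^{-2\kappa(s)}\mu_s$. The constants do not depend on $s$.

*Proof.* The *coefficients* of a gate $v$ are the numbers $\mathbf 1\{\beta_v\ge1\}\lambda_v$ and $2^\ell N_{v,\ell}$ in (1). Call $v$ *good* if their absolute sum is $O(2^{b_v})$ and the largest has modulus $\Omega(2^{b_v})$. The constants are fixed gate by gate in reverse order. Follow the backward pass, and condition on a history in which all gates visited before $u$ are good.

*Step L1 (incoming frequency).* If $u\ne o$, the uniform variables $\omega_v(u)$ and $\omega_{v,\ell}(u)$ in (1) are independent of this history. Hence $|\lambda_u|\lesssim2^{q_u}$. Looking at the largest coefficient shows that $\lambda_u$ has conditional density $O(2^{-q_u})$. With conditional probability at least $1/2$, therefore, $|\lambda_u|\asymp2^{q_u}$. For $u=o$ this holds trivially. Condition on such a value of $\lambda_u$.

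*Step L2 (outgoing frequency).* Let $u$ be a gate, and write $\beta=\beta_u$ and $\zeta_\ell=2^{-\beta\ell}|\lambda_u|$. We have $b_u\ge q_u$ and $\beta b_u\ge q_u$. Put $\ell_u=\lceil b_u\rceil+C$, with the integer constant $C$ large enough that $\sum_{\ell\ge\ell_u}\zeta_\ell^2\le1$. We impose three independent events and bound their probabilities with (2).

- *Above $\ell_u$.* All $N_{u,\ell}$ with $\ell>\ell_u$ vanish. This has probability at least $1/2$.
- *Below $\ell_u$.* We have
$$\mathbb E\sum_{\ell<\ell_u}2^\ell|N_{u,\ell}|\lesssim2^{q_u}\sum_{\ell\in\mathcal B_u,\ \ell<\ell_u}2^{(1-\beta)\ell}\lesssim2^{b_u}.$$
For $\beta<1$, the last step uses $q_u\le\beta b_u$. For $\beta\ge1$, the sum over $\ell$ is bounded and $q_u\le b_u$. By Markov's inequality, the random sum is $O(2^{b_u})$ with probability at least $1/2$.
- *At $\ell_u$.* If $s_u>0$ or $\beta<1$, require $|N_{u,\ell_u}|=1$. This has probability $\gtrsim\zeta_{\ell_u}^2\asymp2^{-2(\beta b_u-q_u)}$, which is of order one when $s_u=0$. Otherwise require $N_{u,\ell_u}=0$, which has probability at least $1/2$. In that case $b_u=q_u$, and the linear coefficient has the required size.

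On these events, $u$ is good. Multiplying the conditional probabilities, all gates are good with probability $\gtrsim2^{-2\kappa(s)}$.

*Step L3 (inputs).* Given a history in which all gates are good, $\lambda_1,\dots,\lambda_d$ are independent, because they use different uniform variables. Step L1 applies to each. Let $\mu_s$ be the law of $\xi$ conditioned on all gates being good and on $|\lambda_j|\asymp2^{q_j}$ for every input $j$. It has the stated properties. ∎

*Step L4 (plans on a compatible family).* Let $s$ be supported on a compatible family $\mathcal U$. We claim that
$$a(s)=\sum_{v\in\mathcal U}s_vw_v,\qquad\kappa(s)=\sum_{v\in\mathcal U}\beta_vs_v=|a(s)|/p.\tag{10}$$

First consider the cost. If $\beta_v\le1$, then $\beta_vb_v-q_v=\beta_vs_v$ by definition. A member with $\beta_v>1$ has no other member downstream, since it would have to be nested in that member. For it, $q_v=0$, and the same identity holds. The last equality in (10) is criticality.

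Now consider the location. Unrolling the recursion, $q_j$ is the maximum, over paths from $j$ to $o$, of
$$\sum_{v\text{ on the path}}s_v\cdot(\text{weight of the segment from }j\text{ to }v).$$
Thus $q_j\le\sum_vs_vw_{v,j}$. By compatibility, $j$ lies in the input sets of at most two members, and if there are two then they form a nested pair. If there is one, a heaviest path to it gives equality. If $u$ is nested in $v$, follow a heaviest path to $u$ and continue to $v$. The resulting weight at $v$ is at least $w_{u,j}/\beta_u=w_{v,j}$, which again gives equality.

*Step L5 (adding boxes).* Let $2^{M(1+2/p)}=n$. If $|a(s)|=M$, then Lemma 13 and (10) show that $\nu$ dominates $c\,2^{-2M/p}\mu_s$. This measure has density $O(2^{-2M/p-M})=O(1/n)$. After decreasing $c$, its density is at most $1/n$.

Take $\mathcal U$ to be any single critical gate. Proposition 3(b) gives
$$\mathcal R_n^{\rm lin}\gtrsim2^{-2M/p}=n^{-2/(2+p)}.$$
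This proves the general lower bound and the case $m=1$.

Now suppose a compatible family with non-integer smoothness attains $m$. Pass to a subfamily of $m$ gates with linearly independent vectors $w_v$. The sets $\mathcal B_v$, and hence $\nu$, are the same for all plans on this family. By (10), the locations with $|a(s)|=M$ form the $M$-fold dilate of a fixed simplex of dimension $m-1$.

Choose $\Omega(M^{m-1})$ of these locations, separated by a constant large enough that the supports of the $\mu_s$ are disjoint. Then $\mu=c\,2^{-2M/p}\sum_s\mu_s$ is dominated by $\nu$ and has density at most $1/n$. Its mass is $\gtrsim2^{-2M/p}M^{m-1}\asymp\rho_n$. Proposition 3(b) completes the proof of Theorem 5. ∎

## C Gaussian Priors and Fixed Features

*Proof of Corollary 7.* (a) The posterior is Gaussian, and its mean $\bar f$ is a linear estimator. By Markov's inequality, with probability at least $3/4$ the closed $\epsilon$-ball around $f$ has posterior mass above $1/2$. The ball then meets its reflection about $\bar f$, so $\|\bar f-f\|\le\epsilon$.

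Thus the Gaussian element $X=\bar f-f$ satisfies $\Pr(\|X\|\le\epsilon)\ge3/4$. The same reflection argument gives $\|\mathbb EX\|\le\epsilon$, so $\Pr(\|X-\mathbb EX\|\le2\epsilon)\ge3/4$. By Fernique's theorem, a centered Gaussian element with norm at most $t$ with probability at least $3/4$ has second moment at most $Ct^2$, for an absolute constant $C$. Hence $\mathbb E\|\bar f-f\|^2\lesssim\epsilon^2$ for all $f\in\mathcal F$.

(b) Let $\Gamma$ be the prior covariance operator on the cube, $\mathcal H$ its reproducing kernel Hilbert space, and $\eta=\sigma^2/n$. The posterior has mean $\Gamma(\Gamma+\eta)^{-1}Y$ and covariance $\eta\Gamma(\Gamma+\eta)^{-1}$. The quantity to be bounded is therefore at most
$$\|\eta(\Gamma+\eta)^{-1}f\|^2+2\operatorname{tr}\big(\eta\Gamma(\Gamma+\eta)^{-1}\big).$$

Let $N$ be the number of frequencies retained in Step U7, and let $\tau$ be the sum of $\tau_a$ over the discarded boxes. The first term is at most
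$$\eta\langle f,(\Gamma+\eta)^{-1}f\rangle=\min_{g\in\mathcal H}\big(\|f-g\|^2+\eta\|g\|_{\mathcal H}^2\big).$$
Take $g$ to be the retained part of the Fourier series of $f$. By Proposition 4, this gives $O(\tau+\eta N)$.

The operator $\Gamma$ is the sum of a positive operator of rank at most $N$ and a positive operator of trace $\tau$. By Weyl's inequality, its eigenvalues beyond the first $N$ sum to at most $\tau$. The trace in the second term is thus at most $\eta N+\tau$. Now apply (9). ∎

*Proof of Corollary 8.* Write $\epsilon_N$ for the quantity in the statement. Step U7 gives a subspace of dimension $O(n\rho_n)$ with squared approximation error $O(\rho_n)$. Conversely, Theorem 5 and Proposition 3(a) give $\rho_n\lesssim\epsilon_N^2+N/n$.

For large $N$, choose $n$ so that $n\rho_n$ is a small constant multiple of $N$ in the first bound, and a large constant multiple in the second. In both cases
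$$\rho_n\asymp N^{-2/p}(\log N)^{(m-1)(1+2/p)}.$$
Taking square roots proves the claim for large $N$. The remaining values follow by monotonicity and boundedness. ∎
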